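\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title[Sharp Bounds on Support Graph Preconditioners]{Sharp Bounds on Support Graph Preconditioners for Anisotropic Block Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The friction matrices of off-lattice cell-based models are Laplacians of graphs with anisotropic $d\times d$ edge weights. The bounds of Steinman and Buttensch\"on for their support graph preconditioners contain a factor $\kappa$, the condition number of the weights. We determine how many edges it takes to remove this factor. Let $\kappa_j$ be the ratio of the largest to the $j$-th smallest eigenvalue of the weights, and let a support graph keep the self-loops and rescale its edges by scalars. On $n$ vertices, the best condition number that can be guaranteed with between $3n/2$ and $2n$ edges is of order $\kappa=\kappa_1$. With $(j+\eps)n$ edges, where $2\le j\le d$ and $0<\eps\le1$, it is of order $\min\{\kappa_{j-1},\kappa_j/\eps^2\}$. The constants depend only on $d$. The lower bound holds on graphs of bounded degree, and it comes from an Alon--Boppana inequality for the smallest singular value of an irregular, nearly square matrix. For cell-cell friction, $\kappa$ disappears above two edges per cell if perpendicular friction dominates, and above three if parallel friction dominates. When substrate friction is small, these two thresholds are also sharp on lattices of equal spheres, even for arbitrary positive definite preconditioners.
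\end{abstract}

\maketitle

\section{Introduction}

An off-lattice cell-based model advances a population of $n$ cells by solving a linear system $\Gamma\vec v=\vec F$ at every time step. The friction matrix $\Gamma$ is the block Laplacian of the collision graph. A contact with area $A$ and unit contact vector $\vec u$ is an edge of weight
\begin{equation}\label{eq:friction}
    A\left(\gamma_\parallel\,\vec u\vec u^T+\gamma_\perp(I-\vec u\vec u^T)\right),
\end{equation}
and friction with the substrate is a self-loop.

Steinman and Buttensch\"on \cite{SB} extended Vaidya's support graph preconditioners \cite{Bern} to such matrices. For a graph with $m$ edges, they bound the preconditioned condition number by $\mathcal O(\kappa mn)$ for a maximum spanning tree. For bounded degree, they obtain $\mathcal O(\kappa n^2/t^2)$ when the tree is cut into $t$ subtrees and augmented. Here $\kappa$ is the largest condition number of an edge weight, which is $\gamma_\perp/\gamma_\parallel=40$ in their benchmarks. They expect the rest of the scalar theory to carry over at the price of the same factor.

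We ask when this price has to be paid. A maximum spanning tree ignores the directions of the contacts. A subgraph that takes them into account, and is allowed a few more edges, might not see $\kappa$ at all.

\subsection{Support Graphs and Anisotropy}

Suppose that every edge weight is a multiple of a matrix with eigenvalues $\Lambda=(\lambda_1\le\dots\le\lambda_d)$, and put $\kappa_j=\lambda_d/\lambda_j$. A support graph keeps all self-loops and some of the edges, each of which may be rescaled by a positive number. Let $K(\Lambda,c)$ be the best condition number that can be guaranteed with at most $cn$ edges. We prove in Theorem~\ref{thm:main} that, up to factors depending only on $d\geq 2$,
\begin{equation}\label{eq:main}
    K(\Lambda,c)\asymp
    \begin{cases}
        \kappa_1 & 3/2\le c\le2,\\[2pt]
        \min\{\kappa_{j-1},\ \kappa_j/\eps^2\} & c=j+\eps,\quad 2\le j\le d,\quad 0<\eps\le1.
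    \end{cases}
\end{equation}
In the worst case, then, no choice of $2n$ edges avoids the factor $\kappa$. Beyond that, each further edge per vertex removes one eigenvalue from the bottom of the spectrum. For the weights \eqref{eq:friction}, put $c_*=2$ if $\gamma_\perp>\gamma_\parallel$ and $c_*=3$ if $\gamma_\parallel>\gamma_\perp$. The optimum is of order $\kappa$ for $3/2\le c\le c_*$, and of order $\min\{\kappa,(c-c_*)^{-2}\}$ for $c_*<c\le4$.

The closest earlier upper bounds concern general sums of $N\times N$ positive semidefinite matrices. If the summands have rank one, then $(1+\eps)N$ of them suffice for condition number $\mathcal O(\eps^{-2})$ \cite{BSS,JS}. For arbitrary rank, $\mathcal O(N)$ of them suffice for a bounded condition number \cite{CHS}. In our setting $N=dn$, so these results do not apply when $c<d$. The theory of Basu, Kothari, Liu, and Meka \cite{BKLM} can go below the dimension, but it loses logarithmic factors in the number of summands and cannot locate a threshold in $c$.

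The main difficulty in \eqref{eq:main} is the lower bound $\eps^{-2}$. For scalar graphs with $(1+\eps)n$ edges, Kolla, Makarychev, Saberi, and Teng \cite{KMST} show that the optimum is $\eps^{-1}$ up to logarithmic factors in $n$. The larger exponent has a counterpart in the physics of jamming. There, variational and cavity arguments predict that a spring network with a fraction $\eps$ of surplus springs has modes of frequency about $\eps$ \cite{WSNW,Parisi}. Those arguments concern typical networks and are not rigorous. We need a proof that covers every subgraph, including those designed to have no such modes.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:upper} constructs the preconditioners that attain \eqref{eq:main}. Section~\ref{sec:lower} contains our main contribution, the matching lower bound. Its examples have bounded degree but do not come from packings of spheres, so Section~\ref{sec:cells} treats lattices of cells separately. Section~\ref{sec:discussion} discusses the scope of the results. Appendix~\ref{app:lifts} proves a routine fact about random graphs.

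\section{Preliminaries}\label{sec:prelim}

A matrix-weighted graph $G=(V,E)$ is a simple graph with a symmetric positive definite $d\times d$ weight $W_e$ on each edge. We write $n=|V|$ and $m=|E|$. Every vertex also has a self-loop, whose weight we assume to be positive definite, as it is in cell-based models. Let $L_\circ$ be the block diagonal matrix of the self-loops, and let $\vec b_e\in\R^V$ be the signed incidence vector of $e$. The block Laplacian of $G$ is
\[
    L_G=L_\circ+\sum_{e\in E}L_e,\qquad L_e=B_eB_e^T,\qquad B_e=\vec b_e\otimes W_e^{1/2},
\]
where $\otimes$ is the Kronecker product. If $e=uv$, then $\vec x^TL_e\vec x=(\vec x_u-\vec x_v)^TW_e(\vec x_u-\vec x_v)$.

\begin{definition}[Support graph]
A support graph of $G$ is a set $H\subseteq E$ together with numbers $s_e>0$ for $e\in H$. Its block Laplacian is $L_H=L_\circ+\sum_{e\in H}s_eL_e$. We call $H$ a subgraph if every $s_e$ is $1$.
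\end{definition}

We write $\preceq$ for the Loewner order. For positive definite $L$ and $P$, the condition number $\kappa(L,P)$ is the least $K$ such that $\rho P\preceq L\preceq K\rho P$ for some $\rho>0$.

\begin{definition}[Anisotropy]
Number eigenvalues in increasing order, and let
\[
    \kappa_j=\max_{e\in E}\frac{\lambda_d(W_e)}{\lambda_j(W_e)},\qquad\text{so that}\quad \kappa=\kappa_1\ge\dots\ge\kappa_d=1.
\]
We say that $G$ has type $\Lambda=(\lambda_1,\dots,\lambda_d)$ if every $W_e$ is a positive multiple of a matrix with these eigenvalues. Define
\[
    K(\Lambda,c)=\sup_G\ \inf_{|H|\le cn}\kappa(L_G,L_H),
\]
where $G$ ranges over graphs of type $\Lambda$ of all sizes and $H$ over their support graphs.
\end{definition}

The weights \eqref{eq:friction} are exactly the positive definite $3\times3$ matrices with a repeated eigenvalue. They have $\kappa_2=1$ when $\gamma_\perp>\gamma_\parallel$, and $\kappa_2=\kappa$ when $\gamma_\parallel>\gamma_\perp$.

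We use one result without proof, and only to handle dense graphs.

\begin{theorem}[de Carli Silva, Harvey, and Sato {\cite[Theorem 3]{CHS}}]\label{thm:chs}
Let $A_1,\dots,A_m$ be positive semidefinite $N\times N$ matrices with sum $A$, and let $0<\delta<1$. There are numbers $s_i\ge0$, of which $\mathcal O(N/\delta^2)$ are nonzero, such that $A\preceq\sum_is_iA_i\preceq(1+\delta)A$.
\end{theorem}

\section{Support Graph Preconditioners Beyond Trees}\label{sec:upper}

This section constructs a subgraph with slightly more than $jn$ edges whose quality depends on $\kappa_j$ instead of $\kappa$. We first delete edges while controlling a trace, and then restore a few edges to remove the large eigenvalues. This two-stage plan is taken from \cite{KMST,JS}. What lets it run below $dn$ edges is the following inequality, which extends Foster's theorem on effective resistances.

\begin{lemma}\label{lem:foster}
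Let $T_e=B_e^TL_G^{-1}B_e$. If $\kappa_j=1$, then $\sum_{e\in E}\norm{T_e}\le jn$.
\end{lemma}

\begin{proof}
Choose $\mu>0$ with $L_\circ\succeq\mu I$. Replacing $L_\circ$ by $\mu I$ can only increase each $T_e$, so assume that $L_\circ=\mu I$. In this proof we count each self-loop as an edge of weight $\mu I$ whose incidence vector is a coordinate vector. Define
\[
    S=\sum_e\norm{W_e}\,\vec b_e\vec b_e^T,\qquad \ell_e=\norm{W_e}\,\vec b_e^TS^{-1}\vec b_e.
\]
Then $\sum_e\ell_e=n$ and $\sum_e\tr T_e=dn$. Since $L_G\preceq S\otimes I$, we have $T_e\succeq\ell_eW_e/\norm{W_e}$. The largest eigenvalue of $W_e$ has multiplicity at least $d-j+1$, so $T_e$ has that many eigenvalues of size at least $\ell_e$. Hence $\norm{T_e}\le\tr T_e-(d-j)\ell_e$. The right side sums to $dn-(d-j)n=jn$.
\end{proof}

The next lemma is the greedy deletion argument of \cite{dHM,AB}, with Lemma~\ref{lem:foster} in place of the dimension.

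\begin{lemma}\label{lem:delete}
If $\kappa_j=1$ and $0\le k\le m-jn$ is an integer, then $G$ has a subgraph $H$ with $jn+k$ edges such that $\tr(L_H^{-1}L_G)\le dnm/(k+1)$.
\end{lemma}

\begin{proof}
Let $\Phi(H)=\tr(L_H^{-1}L_G)$, and suppose that $|H|>jn$. For $e\in H$, put
\[
    \tau_e=\norm{B_e^TL_H^{-1}B_e}<1,\qquad \phi_e=\tr(L_H^{-1}L_eL_H^{-1}L_G).
\]
By the Woodbury formula, deleting $e$ raises $\Phi$ by at most $\phi_e/(1-\tau_e)$. We have $\sum_e\phi_e\le\Phi(H)$, and Lemma~\ref{lem:foster} applied to $H$ gives $\sum_e(1-\tau_e)\ge|H|-jn$. So some deletion multiplies $\Phi$ by at most $(|H|-jn+1)/(|H|-jn)$. Starting from $\Phi(E)=dn$, these factors telescope to $(m-jn+1)/(k+1)$.
\end{proof}

To restore edges, we use the lower barrier of \cite{BSS,CHS}, arranged so that no edge is used twice.

\begin{lemma}\label{lem:insert}
Let $H$ be a subgraph, let $\Phi\ge\max\{\tr(L_H^{-1}L_G),\,m,\,4dn\}$, and let $1\le k\le m$ be an integer. One can add at most $k$ edges to $H$ so that the resulting subgraph $H'$ satisfies $L_G\preceq(5\Phi/k)L_{H'}$.
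\end{lemma}

\begin{proof}
Change basis so that $L_G=I$, and let $\delta=1/(5\Phi)$. We add at most one edge in each of $k$ rounds. After $t$ rounds, the current Laplacian $X$ will satisfy
\[
    X\succ t\delta I,\qquad \tr(X-t\delta I)^{-1}\le\Phi.
\]
This holds for $t=0$. Suppose it holds for some $t<k$, and put $l=(t+1)\delta\le1/5$ and $Y=(X-lI)^{-1}$. The eigenvalues of $X-t\delta I$ are at least $5\delta$. Therefore
\[
    Y\succ0,\qquad \tr Y\le\tfrac54\Phi,\qquad \tr Y\le\Phi+\delta\tr Y^2.
\]
If $\tr Y\le\Phi$, we add nothing. Otherwise $\tr Y^2\ge(\tr Y)^2/(dn)\ge4\tr Y$. The Laplacians of the missing edges sum to $I-X=(1-l)I-Y^{-1}$. Summing over those edges gives
\[
    \sum_e\tr(L_eY^2)=(1-l)\tr Y^2-\tr Y\ge\tfrac{11}{20}\tr Y^2,
    \qquad
    \sum_e\bigl(1+\tr(L_eY)\bigr)\le\tfrac94\Phi.
\]
By the Woodbury formula, adding $e$ lowers $\tr Y$ by at least $\tr(L_eY^2)/(1+\tr(L_eY))$. For some $e$ this is at least $11\tr Y^2/(45\Phi)\ge\delta\tr Y^2$, which completes the round.
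\end{proof}

\begin{theorem}\label{thm:upper}
Let $1\le j\le d$ and $0\le k\le n$ be integers, and suppose that $m>jn+k$. Then $G$ has a subgraph $H$ with at most $jn+k$ edges such that
\[
    L_H\preceq L_G\preceq\frac{160\,d\,\kappa_j\,mn}{(k+1)^2}\,L_H.
\]
\end{theorem}

\begin{proof}
The first inequality holds for every subgraph. In each $W_e$, lower all eigenvalues above $\lambda_j(W_e)$ to $\lambda_j(W_e)$. This decreases $L_G$ by at most a factor $\kappa_j$ and increases no $L_H$, so we may assume that $\kappa_j=1$.

For $k\le1$ the result follows from Lemma~\ref{lem:delete}. For $k\ge2$, let $k'=\lfloor k/2\rfloor\ge(k+1)/4$. Apply Lemma~\ref{lem:delete} with $k'$, and then Lemma~\ref{lem:insert} with $k'$ and $\Phi=2dnm/k'$. This value of $\Phi$ is admissible because $k'\le n$ and $2k'\le m$. The resulting factor is $10dnm/k'^2$.
\end{proof}

\begin{cor}\label{cor:upper}
For $1\le j\le d$ and $0<\eps\le1$, every matrix-weighted graph has a support graph with at most $(j+\eps)n$ edges and condition number $\mathcal O(d^2\kappa_j/\eps^2)$.
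\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:chs} to the matrices $L_e$ with $\delta=1/2$. This leaves $\mathcal O(dn)$ edges and does not increase $\kappa_j$. If there are still too many, apply Theorem~\ref{thm:upper} with $k=\lfloor\eps n\rfloor$.
\end{proof}

\section{Block-Structured Lower Bounds}\label{sec:lower}

We now show that Corollary~\ref{cor:upper} cannot be improved in the sense of \eqref{eq:main}. The stiff directions of $(j+\eps)n$ edges will impose barely more constraints than there are unknowns. We first prove that such a system has an approximate null vector, provided that it has no short cycles and is far from triangular. We then construct a graph in which every choice of edges is far from triangular.

\subsection{Nearly Square Matrices}

Let $R$ be a finite matrix with entries in $\{0,\pm1\}$. Its \emph{incidence graph} has a node for each row $e$ and each column $i$, and an edge $ei$ whenever $R_{ei}\ne0$. Take the universal cover of each component of this graph. Copying the entries of $R$ to the resulting forest defines a bounded operator $\tilde R$ on square-summable vectors.

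By a \emph{walk} we mean a nonbacktracking walk $\omega=(v_0,\dots,v_t)$ in the incidence graph, where $t=0$ is allowed. We write $\omega_+$ for its last node. The walks from a node correspond to the paths from any one of its lifts.

The next lemma collects standard consequences of the resolvent recursion on a tree. The numbers $p$ and $q$ are the edge and vacancy probabilities of the monomer-dimer model, as in \cite{BLS}, although we do not need this interpretation.

\begin{lemma}\label{lem:tree}
Let $\eta>0$ and $Z=(\eta^2I+\tilde R^T\tilde R)^{-1}$. For a column $i$, let $a_i=Z_{ii}$, evaluated at any lift of $i$. There are numbers $q_v>0$ on the nodes and $p_{vw}=p_{wv}\in(0,1)$ on the edges of the incidence graph with the following properties, where $\pi(\omega)$ is the product of $p/(1-p)$ over the steps of $\omega$.
\begin{enumerate}[label=(\roman*)]
    \item For every node, $q_v+\sum_{w\sim v}p_{vw}=1$.
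    \item For every column, $q_i=\eta^2a_i$. If $e\sim i$, then $p_{ie}(1-p_{ie})=a_iq_e$.
    \item The sum of $\pi(\omega)q_{\omega_+}$ over the walks whose first step is $vw$ equals $p_{vw}$. The sum over all walks from $v$ equals $1$.
    \item The sum of $\pi(\omega)a_{\omega_+}$ over the walks from a column $i$ to any column equals $(Z^2)_{ii}/a_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the cover. All quantities below are invariant under covering transformations, so they descend to the incidence graph. Let
\[
    J=\begin{pmatrix}0&\tilde R\\-\tilde R^T&0\end{pmatrix},\qquad
    Q=(\eta I+J)^{-1}=(\eta I-J)(\eta^2I-J^2)^{-1}.
\]
The last formula shows that $|Q_{vw}|=|Q_{wv}|$ and that the block of $Q$ indexed by columns is $\eta Z$.

For adjacent $v$ and $w$, the \emph{branch} $w\to v$ is the component of $w$ after the edge $vw$ is removed. Let $Q^{w\to v}$ be the inverse of the restriction of $\eta I+J$ to this branch, and let $g_{w\to v}=Q^{w\to v}_{ww}$. Since $J$ is skew-symmetric,
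\begin{equation}\label{eq:ward}
    Q_{vv}=\eta\sum_xQ_{xv}^2>0,\qquad g_{w\to v}=\eta\sum_x(Q^{w\to v}_{xw})^2>0.
\end{equation}
Restrict the equation for the $v$-th column of $Q$ to the branch $w\to v$. For $x$ in that branch, we get
\begin{equation}\label{eq:branch}
    Q_{xv}=-J_{wv}\,Q_{vv}\,Q^{w\to v}_{xw}.
\end{equation}
The equation at $v$ then reads $1/Q_{vv}=\eta+\sum_{w\sim v}g_{w\to v}$. The same calculation inside the branch $v\to w$ gives $1/g_{v\to w}=1/Q_{vv}-g_{w\to v}$.

Define $q_v=\eta Q_{vv}$ and $p_{vw}=Q_{vv}g_{w\to v}$. Then (i) holds, and $1-p_{vw}=Q_{vv}/g_{v\to w}$. Thus $p_{vw}/(1-p_{vw})=g_{v\to w}g_{w\to v}$, which shows that $p$ is symmetric. Also $p_{wv}(1-p_{vw})=Q_{vv}Q_{ww}$, which gives (ii).

Iterating \eqref{eq:branch} along a path $\omega=(v_0,\dots,v_t)$ gives $|Q_{v_tv_0}|=Q_{v_0v_0}\prod_sg_{v_s\to v_{s-1}}$. Multiplying by the same identity for the reversed path, we obtain
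\begin{equation}\label{eq:path}
    Q_{v_tv_0}^2=Q_{v_0v_0}\,Q_{v_tv_t}\,\pi(\omega).
\end{equation}
By \eqref{eq:ward} and \eqref{eq:branch}, the sum of $Q_{xv}^2$ over the branch $w\to v$ is $Q_{vv}^2g_{w\to v}/\eta$. With \eqref{eq:path}, this proves the first half of (iii), and the second half follows from (i). Summing \eqref{eq:path} over all columns $v_t$, with $v_0=i$, proves (iv).
\end{proof}

We call a square submatrix \emph{triangular} if its rows and columns can be ordered so that it is lower triangular with a nonzero diagonal. The empty submatrix counts as triangular.

\begin{theorem}\label{thm:ab}
Let $R$ have entries in $\{0,\pm1\}$, with at most $\Delta\geq 1$ nonzero entries in each row and column, and let $k,f>0$. Suppose that the number of rows exceeds the number of columns by at most $k$, and that every triangular submatrix omits at least $f$ columns. Then the bottom $\lambda$ of the spectrum of $\tilde R^T\tilde R$ satisfies
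\[
    \lambda\le768\,\Delta\,\frac{k^2}{f^2}.
\]
\end{theorem}

For a biregular tree, the quadratic dependence on the surplus of rows can be read from the explicit spectrum \cite{GM}. We cannot assume any regularity, because the rows will be chosen by the preconditioner.

\begin{proof}
Assume that $\lambda>0$. In Lemma~\ref{lem:tree} we have $q_i\le\eta^2/\lambda$ for every column, so we can choose $\eta$ such that $\sum_iq_i\le\min\{k,1/2\}$. Sum (i) over the rows and over the columns, and subtract. This gives $\sum_eq_e-\sum_iq_i\le k$, and therefore
\begin{equation}\label{eq:mass}
    \sum_eq_e\le2k,\qquad \sum_vq_v\le3k.
\end{equation}

\emph{Step 1: many columns have large $a_i$.}
Call an edge $ie$ heavy if $p_{ie}>1/2$. By (i), the heavy edges form a matching. If $ie$ is heavy and $i'$ is another neighbor of $e$, then $p_{i'e}<1-p_{ie}<1/2$, so (ii) gives $a_{i'}<a_i$. Listed by increasing $a_i$, the heavy edges are thus the diagonal of a triangular submatrix. Hence at least $f$ columns meet no heavy edge. For each of them,
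\[
    a_i\sum_{e\sim i}q_e=\sum_{e\sim i}p_{ie}(1-p_{ie})\ge\frac{1-q_i}{2}\ge\frac14.
\]
By \eqref{eq:mass}, the sums $\sum_{e\sim i}q_e$ add up to at most $2\Delta k$, so at most $f/2$ of them exceed $4\Delta k/f$. We obtain a set $X$ of at least $f/2$ columns that meet no heavy edge and have $a_i\ge f/(16\Delta k)$. Since $Z^2\preceq Z/\lambda$, property (iv) now implies
\begin{equation}\label{eq:return}
    \sum_{\omega\text{ from }i\text{ to }X}\pi(\omega)\le\frac{16\Delta k}{f\lambda}\qquad(i\in X).
\end{equation}

\emph{Step 2: walks return to $X$ often.}
Give each walk $\omega=(v_0,\dots,v_t)$ the mass $\mu(\omega)=q_{v_0}\pi(\omega)q_{v_t}$, and let $N(\omega)$ be the number of indices $s$ with $v_s\in X$. By (iii) and \eqref{eq:mass},
\[
    \sum_\omega\mu(\omega)=\sum_vq_v\le3k.
\]
A walk with a marked visit to $i$ is the same as an ordered pair of walks from $i$ that do not share a first step. By (iii), and because no edge at $X$ is heavy,
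\[
    \sum_\omega\mu(\omega)N(\omega)=\sum_{i\in X}\Bigl(1-\sum_{e\sim i}p_{ie}^2\Bigr)\ge\frac{|X|}{2}.
\]
Two marked visits $s\le s'$ cut a walk into three parts. Once the middle part is fixed, each outer part contributes a factor of at most $1$ by (iii). So \eqref{eq:return} gives
\[
    \sum_\omega\mu(\omega)N(\omega)^2\le2|X|\,\frac{16\Delta k}{f\lambda}.
\]
By the Cauchy--Schwarz inequality, $|X|^2/4\le96\Delta k^2|X|/(f\lambda)$. Since $|X|\ge f/2$, the theorem follows.
\end{proof}

We return from the cover to $R$ by the usual localization with a partition of unity.

\begin{cor}\label{cor:local}
In Theorem~\ref{thm:ab}, suppose also that the incidence graph has no cycle of length at most $4r$, where $r$ is a positive integer. Then there is a vector $\vec y\ne0$, supported within distance $2r$ of one node, such that
\[
    \norm{R\vec y}^2\le\Bigl(\frac{800\Delta k^2}{f^2}+\frac{6\Delta^2}{r^2}\Bigr)\norm{\vec y}^2.
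\]
\end{cor}

\begin{proof}
Choose a finitely supported $\vec x\ne0$ on the cover with $\norm{\tilde R\vec x}^2\le800\Delta(k/f)^2\norm{\vec x}^2$. Root each tree, and write $|i|$ for the depth of $i$. Let $\varphi(t)$ be the multiple of $\max\{0,r-|t|\}$ with $\sum_{t\in\mathbb Z}\varphi(t)^2=1$. The unnormalized sum of squares is at least $2r^3/3$, so $\sum_t(\varphi(t+2)-\varphi(t))^2\le12/r^2$.

For $\theta\in\mathbb Z$, define $x^\theta_i=\varphi(|i|-\theta)x_i$. Then $\sum_\theta\norm{\vec x^\theta}^2=\norm{\vec x}^2$. Each row of $\tilde R^T\tilde R$ has at most $\Delta^2$ nonzero off-diagonal entries. They equal $\pm1$ and join columns $i,i'$ at distance two, for which $\sum_\theta\varphi(|i|-\theta)\varphi(|i'|-\theta)$ lies in $[1-6/r^2,1]$. Hence
\[
    \sum_\theta\norm{\tilde R\vec x^\theta}^2\le\norm{\tilde R\vec x}^2+\frac{6\Delta^2}{r^2}\norm{\vec x}^2.
\]
Split $\vec x^\theta$ over the components of the forest of nodes with depth in $[\theta-r,\theta+r]$. Each piece and its image under $\tilde R$ are supported in the same component, so both squared norms add over the pieces. Some nonzero piece therefore satisfies the required inequality. Its component lies within distance $2r$ of its top node, so the covering map is injective on it. Let $\vec y$ be the image of this piece.
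\end{proof}

\subsection{A Graph with No Stiff Sparse Subgraph}

Fix $j\ge2$ and put $D=2j+1$. Until Theorem~\ref{thm:main}, all constants depend only on $j$.

Start with the grid graph on $\{1,\dots,D\}^j\times\{0,1\}$, and call the last coordinate the layer. An edge that changes coordinate $i\le j$ has \emph{color} $i$. The edges of each color form disjoint paths on $D$ vertices, which we call \emph{lines}. The remaining edges form a perfect matching, and we call them \emph{rungs}. Let $\mathcal B_0$ be the bipartite graph that joins each line to the $D$ rungs it meets. Each rung meets $2j$ lines.

An $h$-lift $\mathcal B$ of $\mathcal B_0$ replaces each node by $h$ copies and each edge by a perfect matching between the copies. It determines a graph $G$ as follows. Each rung node of $\mathcal B$ becomes an edge with one endpoint in each layer. Each line node becomes a path through the endpoints of its $D$ neighboring rungs, with the color, layer, and order inherited from the grid. Then $G$ is a lift of the grid, so it is simple and has maximum degree $2j+1$. It has $n=2D^jh$ vertices, each lying on one rung and on one line of each color.

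\begin{lemma}\label{lem:lift}
There are constants $\alpha\in(0,1)$ and $C_0>1$ such that, for all integers $\ell\ge1$ and $h\ge2\ell$, some $h$-lift $\mathcal B$ has the following properties.
\begin{enumerate}[label=(\alph*)]
    \item It has at most $C_0^\ell$ cycles of length at most $\ell$.
    \item Every set of $t\le\alpha h$ rungs meets at least $2t$ lines.
\end{enumerate}
\end{lemma}

A random lift works, as we check in Appendix~\ref{app:lifts}.

Consider vectors $\vec x$ that assign $\vec x_v\in\R^j$ to each vertex of $G$. We say that the entry $\vec x_v(i)$ belongs to the line of color $i$ through $v$. Define
\begin{align*}
    (\nabla\vec x)_e&=\vec x_u(i)-\vec x_v(i) &&\text{for an edge $e=uv$ of color $i$},\\
    (M\vec x)_e&=\sum_{i=1}^j\bigl(\vec x_u(i)-\vec x_v(i)\bigr) &&\text{for a rung $e=uv$ with $u$ in layer $0$}.
\end{align*}
The colored edges are oriented arbitrarily. For a set of edges $H$, let $M_H$ consist of the rows of $M$ indexed by rungs in $H$. The next two lemmas show that the whole graph is locally stiff, and that no small set of its edges is.

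\begin{lemma}\label{lem:stiff}
There is a constant $\beta>0$ with the following property. Suppose that the lines on which $\vec x$ is nonzero, together with all rungs that they meet, span a forest in $\mathcal B$. Then
\begin{equation}\label{eq:stiff}
    \norm{\nabla\vec x}^2+\norm{M\vec x}^2\ge\beta\norm{\vec x}^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\vec z$ be the vector of the means of $\vec x$ on the lines, and let $\bar{\vec x}$ replace each entry by the mean on its line. Then $\norm{\bar{\vec x}}=\sqrt D\norm{\vec z}$ and $\norm{\vec x-\bar{\vec x}}\le D\norm{\nabla\vec x}$.

Root each tree of the forest at a line. Write $M\bar{\vec x}=\vec y_1+\vec y_2$, where $\vec y_1$ is the contribution to each rung from its parent and $\vec y_2$ is the contribution from its children. Every line has at least $D-1=2j$ children, so $\norm{\vec y_1}^2\ge2j\norm{\vec z}^2$. Every rung has at most $2j-1$ children, and every line has at most one parent, so $\norm{\vec y_2}^2\le(2j-1)\norm{\vec z}^2$. Since $\norm M=\sqrt{2j}$,
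\[
    \bigl(\sqrt{2j}-\sqrt{2j-1}\bigr)\norm{\vec z}\le\norm{M\bar{\vec x}}\le\norm{M\vec x}+\sqrt{2j}\,D\norm{\nabla\vec x}.
\]
Combine this with $\norm{\vec x}\le\sqrt D\norm{\vec z}+D\norm{\nabla\vec x}$.
\end{proof}

\begin{lemma}\label{lem:soft}
There is a constant $C_1$ such that, for $0<\eps\le1$ and $h\ge e^{C_1/\eps}$, the graph $G$ can be chosen with the following property. For every set $H$ of at most $(j+\eps)n$ edges, there is a vector $\vec x\ne0$ satisfying \eqref{eq:stiff} such that
\[
    (\nabla\vec x)_e=0\ \text{ for every colored edge }e\in H,
    \qquad
    \norm{M_H\vec x}^2\le C_1\eps^2\norm{\vec x}^2.
\]
\end{lemma}

\begin{proof}
Let $r=\lceil1/\eps\rceil$ and $\ell=4r+3$. If $C_1$ is large, then $h\ge2\ell$ and $C_0^\ell\le\eps\alpha h/4$. Take $\mathcal B$ from Lemma~\ref{lem:lift}. Choose one line from each cycle of length at most $\ell$. Call these lines bad and the others good. Deleting the bad lines leaves a graph $\mathcal B'$ with no such cycle.

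Removing the edges outside $H$ cuts the lines into \emph{segments}, which may be single vertices. Let $\vec y$ assign a number to each segment of a good line. Define $\vec x$ to take that value on the entries of the segment and to vanish on bad lines. Then $\nabla\vec x$ vanishes on $H$, and $\norm{\vec x}\ge\norm{\vec y}$. Define a matrix $R$ by $R\vec y=M_H\vec x$. We check the hypotheses of Corollary~\ref{cor:local}.

A line and a rung share at most one vertex. So $R$ has entries in $\{0,\pm1\}$, and we may take $\Delta=D$. Its incidence graph arises from a subgraph of $\mathcal B'$ by splitting line nodes, so it has no cycle of length at most $\ell$.

If $H$ has $m'$ colored edges, there are $jn-m'$ segments. At most $D\eps\alpha h/4\le\eps n$ of them lie on bad lines. Since $R$ has $|H|-m'$ rows, we may take $k=2\eps n$.

Let $t=\lfloor\alpha h\rfloor\ge\alpha h/2$. There are at most $t/2$ bad lines, and at least $2t$ of the $2jD^{j-1}h$ lines are good. Suppose that a triangular submatrix omits $f'$ columns. If its order is less than $t$, then $f'\ge t$. Otherwise its first $t$ rows, as rows of $R$, are supported on at most $t+f'$ columns. The corresponding rungs meet at most $t+f'+t/2$ lines, so $f'\ge t/2$ by Lemma~\ref{lem:lift}(b). Thus we may take $f=\alpha h/4$.

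We have $k/f=16D^j\eps/\alpha$ and $1/r\le\eps$. For large $C_1$, Corollary~\ref{cor:local} gives $\vec y\ne0$ with $\norm{R\vec y}^2\le C_1\eps^2\norm{\vec y}^2$. The lines on which $\vec x$ is nonzero and the rungs that they meet lie in a ball of radius $2r+1$ in $\mathcal B'$. This ball spans a tree, so Lemma~\ref{lem:stiff} applies.
\end{proof}

\subsection{Condition Number Bounds}

It remains to choose the weights. Making each edge stiff in the direction of its constraint would give the lower bound $\min\{\kappa_{j-1},\eps^{-2}\}$. We gain the further factor $\kappa_j$ by tilting the stiff direction of each rung into one more dimension.

\begin{theorem}\label{thm:lower}
For each $j\ge2$ there are constants $\eps_0,\beta_1,C_1>0$ with the following property. Let $d\ge j$, let $\Lambda=(\lambda_1\le\dots\le\lambda_d)$, and let $0<\gamma\le\lambda_1$. For $0<\eps\le\eps_0$ and every integer $h\ge e^{C_1/\eps}$, there is a matrix-weighted graph $G$ on $n=2(2j+1)^jh$ vertices such that
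\begin{enumerate}
    \item its maximum degree is $2j+1$, its self-loops equal $\gamma I$, and every edge weight has eigenvalues $\Lambda$; and
    \item every support graph $H$ with at most $(j+\eps)n$ edges satisfies
    \[
        \kappa(L_G,L_H)\ge\beta_1\min\{\kappa_{j-1},\ \kappa_j/\eps^2\}.
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
Scale so that $\lambda_d=1$, and take the graph from Lemma~\ref{lem:soft}. Identify $\R^j$ with the span of the coordinate vectors $\vec e_1,\dots,\vec e_j$ in $\R^d$. Let $\bxi_e=\vec e_i$ for an edge of color $i$, and let $\bxi_e=(\vec e_1+\dots+\vec e_j)/\sqrt j$ for a rung. Give $W_e$ the eigenvalues $\lambda_1,\dots,\lambda_{j-1}$ on the orthogonal complement of $\bxi_e$ in $\R^j$. If $j=d$, give it the eigenvalue $1$ on $\bxi_e$. If $j<d$, use the eigenvectors
\[
\begin{array}{l|cc}
    & \text{eigenvalue }1 & \text{eigenvalue }\lambda_j\\ \hline
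    \text{colored edge} & \bxi_e & \vec e_{j+1}\\
    \text{rung} & \bxi_e+\vec e_{j+1} & \bxi_e-\vec e_{j+1}
\end{array}
\]
and assign $\lambda_{j+1},\dots,\lambda_{d-1}$ to $\vec e_{j+2},\dots,\vec e_d$. We call the chosen eigenvector for the eigenvalue $1$ the stiff direction.

We first dispose of the scalars $s_e$. Suppose that $\rho L_H\preceq L_G\preceq K\rho L_H$. Testing the first inequality on a constant vector gives $\rho\le1$. Testing it on the stiff direction of $e\in H$, placed at one endpoint of $e$, gives $\rho s_e\le2j+2$. So if $P$ is the Laplacian of the subgraph with the same edges as $H$, then
\begin{equation}\label{eq:unweighted}
    L_G\preceq(2j+2)KP.
\end{equation}

Let $\vec x$ be the vector given by Lemma~\ref{lem:soft}. If $j<d$, define $\vec z_v=\vec x_v+t_v\vec e_{j+1}$. Here $t_u=-(M\vec x)_e/\sqrt j$ when $u$ is the endpoint in layer $0$ of a rung $e\in H$, and $t_v=0$ at all other vertices. For every edge $uv\in H$, the difference $\vec z_u-\vec z_v$ lies in $\R^{j+1}$ and is orthogonal to the stiff direction. The edge therefore contributes at most
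\[
    \lambda_{j-1}\norm{\vec x_u-\vec x_v}^2+2\lambda_j(t_u-t_v)^2
\]
to $\vec z^TP\vec z$. The degrees are bounded, $\gamma\le\lambda_{j-1}\le\lambda_j$, and $\sum_vt_v^2=\norm{M_H\vec x}^2/j$. Hence, for a constant $C_2$,
\begin{equation}\label{eq:softenergy}
    \vec z^TP\vec z\le C_2\bigl(\lambda_{j-1}\norm{\vec x}^2+\lambda_j\norm{M_H\vec x}^2\bigr)
    \le C_2\bigl(\lambda_{j-1}+C_1\lambda_j\eps^2\bigr)\norm{\vec x}^2.
\end{equation}
If $j=d$, take $\vec z=\vec x$. The stiff directions then contribute $\norm{M_H\vec x}^2/j$, and \eqref{eq:softenergy} still holds because $\lambda_j=1$.

Now consider $\vec z^TL_G\vec z$. Every colored edge contributes at least $(\nabla\vec x)_e^2$. The rungs form a matching, so $\vec z=\vec x$ at both ends of a rung outside $H$, and such a rung contributes at least $(M\vec x)_e^2/(2j)$. If $C_1\eps_0^2\le\beta/2$, then \eqref{eq:stiff} gives
\[
    \vec z^TL_G\vec z\ge\frac{\norm{\nabla\vec x}^2+\norm{M\vec x}^2-\norm{M_H\vec x}^2}{2j}\ge\frac{\beta}{4j}\norm{\vec x}^2.
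\]
By \eqref{eq:unweighted} and \eqref{eq:softenergy}, $K$ is at least a constant times $1/(\lambda_{j-1}+\lambda_j\eps^2)$, as required.
\end{proof}

Combining the two bounds gives our main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $0<\lambda_1\le\dots\le\lambda_d$. Up to factors depending only on $d$, the value $K(\Lambda,c)$ equals $\kappa_1$ for $3/2\le c\le2$. For an integer $2\le j\le d$ and $0<\eps\le1$, the value $K(\Lambda,j+\eps)$ equals $\min\{\kappa_{j-1},\kappa_j/\eps^2\}$, up to such factors.
\end{theorem}

\begin{proof}
The function $K(\Lambda,c)$ is nonincreasing in $c$. The upper bounds follow from Corollary~\ref{cor:upper}, applied with the parameters $(1,1/2)$, $(j-1,1)$, and $(j,\eps)$.

Letting $\eps\to0$ in Theorem~\ref{thm:lower} shows that $K(\Lambda,c)\ge\beta_1\kappa_{j-1}$ whenever $c\le j$ and $2\le j\le d$. For $j=2$, this is the first lower bound. Theorem~\ref{thm:lower} gives the second when $\eps\le\eps_0$. For $\eps>\eps_0$, it suffices to show that $K(\Lambda,j+1)$ is at least a constant times $\kappa_j$. We have just proved this for $j<d$, and it is trivial for $j=d$.
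\end{proof}

\section{Lattices of Cells}\label{sec:cells}

For a collision graph with $m=\mathcal O(n)$ and weights \eqref{eq:friction}, Theorem~\ref{thm:upper} gives a subgraph with at most $(c_*+\eps)n$ contacts and condition number $\mathcal O(\eps^{-2})$, for $0<\eps\le 1$. The bound does not depend on the contact areas or on any friction coefficient. This section shows that $c_*$ cannot be lowered for actual configurations of cells, even if the preconditioner may use arbitrary blocks in arbitrary positions.

Place $n=t^{c_*}$ equal spheres at the points of $\{1,\dots,t\}^{c_*}$. This is a square monolayer when $\gamma_\perp>\gamma_\parallel$ and a cube when $\gamma_\parallel>\gamma_\perp$. Choose the radius so that exactly the nearest neighbors touch, with contact area $A$. Let every self-loop be $\gamma_{\mathrm{med}}I$, and let $\gamma_{\max}$ and $\gamma_{\min}$ be the larger and the smaller of $\gamma_\parallel$ and $\gamma_\perp$.

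\begin{theorem}\label{thm:lattice}
Let $\Gamma$ be the friction matrix of this configuration. If $P$ is any symmetric positive definite matrix with at most $cn$ nonzero $3\times3$ blocks above the diagonal, then
\[
    \kappa(\Gamma,P)\ge1+\Bigl(1-\frac{c}{c_*}-\frac1t\Bigr)\frac{2A\gamma_{\max}}{2(c_*-1)A\gamma_{\min}+\gamma_{\mathrm{med}}}.
\]
\end{theorem}

\begin{proof}
We may assume that the expression in parentheses is positive. There are $c_*n/t$ axis-parallel rows of cells, and two cells share at most one row. So some row contains at most $ct/c_*$ pairs of cells joined by a nonzero block of $P$. The graph that these pairs form on the row has at least $t-ct/c_*$ components.

If $c_*=3$, let $\bxi$ be a unit vector along the row. If $c_*=2$, let it be perpendicular to the row in the plane of the monolayer. In both cases, contacts within the row resist $\bxi$ with coefficient $A\gamma_{\max}$, and contacts leaving the row resist it with coefficient $A\gamma_{\min}$. Let $\vec x$ equal $\bxi$ on the row and vanish elsewhere. Then
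\[
    \vec x^T\Gamma\vec x\le t\bigl(2(c_*-1)A\gamma_{\min}+\gamma_{\mathrm{med}}\bigr).
\]
Obtain $\vec y$ by multiplying $\vec x$ by an independent random sign on each component. Then $\vec y^TP\vec y=\vec x^TP\vec x$, so $\kappa(\Gamma,P)\ge\vec y^T\Gamma\vec y/\vec x^T\Gamma\vec x$. At least $t-ct/c_*-1$ contacts in the row join different components. Each of them adds $4A\gamma_{\max}$ to the quadratic form with probability $1/2$, and no other term changes. Taking the expectation proves the theorem.
\end{proof}

For fixed $c<c_*$, large $t$, and $\gamma_{\mathrm{med}}\le A\gamma_{\min}$, this bound is of order $\kappa$.

\section{Discussion}\label{sec:discussion}

The factor $\kappa$ in \cite{SB} is not an artifact of using a maximum spanning tree. In the worst case, every support graph with at most $2n$ edges has a condition number of at least that order. When perpendicular friction dominates, as in the benchmarks of \cite{SB}, the factor disappears at any fixed density above two, although each cell has three unknowns. This is a spectral counterpart of the fact that Laman graphs, which have $2n-3$ edges, are generically bearing rigid in every dimension \cite{Zhao}.

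The behavior just above the threshold separates block Laplacians from scalar ones. Scalar graphs have support graphs with $(1+\eps)n$ edges and condition number $\eps^{-1-o(1)}\log^{o(1)}n$; see \cite{JS} and the summary in \cite[Section 6]{JRT}. When $\eps$ is of order $1/\log n$, this is $\log^{1+o(1)}n$. At the same distance above the threshold $2n$, Theorem~\ref{thm:lower} forces a condition number of order $\log^2n$ once $\kappa\ge\log^2 n$, already for $2\times2$ blocks and degree five. Our inequality also complements the Alon--Boppana bound of Srivastava and Trevisan \cite{ST}, which limits sparsifiers of large average degree.

Several questions remain. The lower bound $\eps^{-2}$ is proved for scalar rescalings of the edges, and on graphs whose size is exponential in $1/\eps$. We do not know whether it holds for packings of spheres, or when $\eps$ is a negative power of $n$. We have not determined the optimum as $c$ approaches $1$. Finally, we have counted edges and have not bounded running times. The subgraphs of Section~\ref{sec:upper} may create fill when factored, and it would be useful to know which cell configurations admit such subgraphs together with a good elimination order.

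\appendix

\section{Random Lifts}\label{app:lifts}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $\nu$ be the number of nodes of $\mathcal B_0$, whose maximum degree is $D$. Choose the perfect matchings of the lift independently and uniformly. Any $s\le h/2$ prescribed pairs of nodes are all edges with probability at most $(2/h)^s$.

A cycle of length $s$ is specified by a closed walk in $\mathcal B_0$ and a copy of each of its nodes. For $s\le\ell$, the expected number of such cycles is thus at most $\nu D^sh^s(2/h)^s=\nu(2D)^s$. By Markov's inequality, with probability at least $1/2$ there are at most $4\nu(2D)^\ell$ cycles of length at most $\ell$. This gives (a) with $C_0=8\nu D$.

If $t$ rungs meet fewer than $2t$ lines, then some $3t$ nodes span at least $2jt\ge4t$ edges. For $1\le t\le h/8$, the probability of this event is at most
\[
    \binom{\nu h}{3t}\binom{9t^2}{4t}\Bigl(\frac2h\Bigr)^{4t}
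    \le\Bigl(\frac{e\nu h}{3t}\Bigr)^{3t}\Bigl(\frac{9et}{2h}\Bigr)^{4t}
    =\Bigl(\frac{Ct}{h}\Bigr)^t,
\]
where $C$ depends only on $\nu$. Let $\alpha=\min\{1/8,1/(4C)\}$. Then (b) fails with probability at most $\sum_{t\ge1}4^{-t}=1/3$, so some lift has both properties.
\end{proof}

\end{document}
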